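# Data-Driven Output Reachability of Unknown Lipschitz Systems: A Short Proof with a Corrected Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof that the zonotopic algorithm of Farjadnia, Alanwar, Niazi, Molinari and Johansson over-approximates the output reachable sets of an unknown nonlinear system, once its covering margin is corrected. We assume bounded states, inputs and noise, a known output matrix, known Lipschitz constants, and a known covering radius of the data. The proof subtracts a recorded transition from the transition to be predicted. It needs no Taylor expansion, matrix zonotopes, state reconstruction or property of least squares.

The correction cannot be avoided: a noise-free scalar example refutes the published theorem when the smallest covering radius is used. The published conclusion does hold for an explicitly enlarged radius. Our margin has two terms, and examples show that neither coefficient can be lowered in general.

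## 1. Introduction

A predictive controller can guarantee constraint satisfaction if it knows a set containing every possible future output. When no model is available, this set has to be computed from noisy measurements, and the guarantee rests on the proof that the set is large enough.

Bounding an unknown Lipschitz function through its values at nearby samples is the basis of the set membership method of Milanese and Novara [2], who also apply it to the residual of an approximate model. Alanwar, Koch, Allgöwer and Johansson [3, 4] use this principle for reachability with measured states. They combine a least-squares affine model, a box around its residuals, and a margin proportional to the covering radius of the data. Farjadnia et al. [1] extend the construction to noisy and possibly partial output measurements. Their main result, [1, Theorem 1], asserts that the computed sets contain the exact output reachable sets.

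The argument in [1] expands the dynamics with a Lagrange remainder, encloses the unmeasured states in zonotopes, and derives the affine model from a matrix zonotope. It then bounds the mismatch and the remainder at the samples and extends that bound to the whole domain. Later methods for Lipschitz systems also use a Taylor expansion [5, 6]. The closest short argument known to us is [7, Lemma 2], which bounds the residual at the samples and then its variation between them. It concerns bilinear systems with measured states.

In this paper, we first add up the steps of the algorithm. The offset and the linearization point cancel, leaving a recursion in the output space. Its terms match those in the difference between a new transition and a recorded one. The algorithm is that of [1], and the use of a nearby sample comes from [1–4]. The simplification lies in the cancellation and the resulting identity (5).

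This paper makes three contributions.

1. Theorem 1 proves the inclusion with a corrected margin, for every system, data set and horizon allowed in [1]. Corollary 1 recovers the published conclusion with an enlarged covering radius, and Theorem 2 gives the corresponding control guarantee, subject to feasibility.
2. Example 1 shows that **[1, Theorem 1] is false as printed** when the smallest covering radius is used, so that version cannot be proved. Examples 2 and 3 show that both coefficients in our margin are optimal.
3. Proposition 1 shows that doubling the published margin is enough for trajectories that stay one covering radius away from the boundary of the state box. The main proof does not use this refinement.

Section 2 fixes the setting. Section 3 contains the results and their proofs, Section 4 gives the examples, and Section 5 concludes.

## 2. Preliminaries and Problem Statement

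### 2.1. Notations

We write $x^{(i)}$ for entry $i$ of a vector and $M^\dagger$ for the Moore–Penrose pseudoinverse of a matrix. Absolute values and inequalities are taken entrywise. The vector $\rho(M)$ lists the Euclidean norms of the rows of $M$. By the Cauchy–Schwarz inequality, $|Mz|\le\rho(M)\|z\|_2$.

### 2.2. Set Representations

A zonotope is the image of a cube under an affine map, so it is compact and convex. Sums of sets are Minkowski sums, and
$$\mathcal A-\mathcal B=\{a-b: a\in\mathcal A,\ b\in\mathcal B\}.$$
Linear maps distribute over these sums. The smallest axis-parallel box containing $z_1,\dots,z_T$ is denoted by $\operatorname{box}\{z_j\}$.

### 2.3. Problem Statement

As in [1], the system is
$$
x(k+1)=f(x(k),u(k))+w(k),\qquad y(k)=Hx(k)+v(k). \tag{1}
$$
The function $f$ is unknown. The matrix $H\in\mathbb R^{n_y\times n_x}$ is known and has full row rank. The signals $u,w,v$ take values in known zonotopes $\mathcal Z_u,\mathcal Z_w,\mathcal Z_v$ with centers $c_u,c_w,c_v$. We abbreviate $\xi=(x,u)$.

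The data at time $t$ are $T\ge1$ transitions $(y_j,u_j,y_j^+)$, taken from one or several trajectories. Thus
$$
y_j=Hx_j+v_j,\qquad y_j^+=Hf(\xi_j)+Hw_j+v_j^+, \tag{2}
$$
where $\xi_j=(x_j,u_j)$, and the states and noise values are not measured.

Let $\mathcal R_0$ be a zonotope of initial outputs. The *exact output reachable set* $\mathcal R_k$ consists of the outputs $y(t+k)$ of all trajectories of (1) in the state domain with $y(t)\in\mathcal R_0$. This covers both initializations used in [1]: the measurement $\mathcal R_0=\{y(t)\}$, and $\mathcal R_0=H\mathcal X_0+\mathcal Z_v$ for a set $\mathcal X_0$ of initial states. The task is to compute sets $\hat{\mathcal R}_k\supseteq\mathcal R_k$ for $k=1,\dots,N$.

### 2.4. Main Assumptions

**Assumption 1.** All states, recorded and future, lie in $\mathcal Z_\eta=[-\eta,\eta]^{n_x}$ for a known $\eta>0$.

Put $\mathcal F=\mathcal Z_\eta\times\mathcal Z_u$.

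**Assumption 2.** Each $f^{(i)}$ is Lipschitz on $\mathcal F$ in the Euclidean norm, with a known constant $L_f^{(i)}>0$.

In [1], this Lipschitz property is deduced from $f\in C^2$. We do not need differentiability. The vector $\ell=|H|L_f$ has positive entries, and
$$
|Hf(\xi)-Hf(\xi')|\le\ell\,\|\xi-\xi'\|_2\qquad\text{for }\xi,\xi'\in\mathcal F. \tag{3}
$$

A *covering radius* is a number $\delta>0$ such that every point of $\mathcal F$ lies within Euclidean distance $\delta$ of some $\xi_j$. As in [1], such a number is supplied to the algorithm.

## 3. Robust Data-driven Predictive Control

We treat the reachable sets first and then their use in the controller.

### 3.1. Learning Phase

Let $y^\star$ be the center of $\mathcal R_0$, and put
$$u^\star=c_u,\qquad x^\star=H^\dagger(y^\star-c_v),\qquad g_\eta=I-H^\dagger H.$$
The following is [1, Algorithm 1], with its margin $\epsilon\in\mathbb R^{n_y}_{\ge0}$ left as a parameter.

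**Algorithm 1 (Data-driven reachability [1]).**

1. Set $[\,m\ \ A\ \ B\,]=\Psi\Phi^\dagger$. Column $j$ of $\Psi$ is $y_j^+-Hc_w-c_v$, and column $j$ of $\Phi$ is $(1,\ H^\dagger(y_j-y^\star),\ u_j-u^\star)$.
2. Set $z_j=y_j^+-A(H^\dagger y_j-x^\star)-B(u_j-u^\star)$ for $j=1,\dots,T$.
3. Set $\mathcal Z_L=\operatorname{box}\{z_j\}-m-A(-H^\dagger\mathcal Z_v+g_\eta\mathcal Z_\eta)-H\mathcal Z_w-\mathcal Z_v$.
4. Set $\mathcal Z_\epsilon=\{e:|e|\le\epsilon\}$ and $\hat{\mathcal R}_0=\mathcal R_0$.
5. For $k=0,\dots,N-1$, set
$$
\begin{aligned}
\hat{\mathcal R}^x_k&=H^\dagger(\hat{\mathcal R}_k-\mathcal Z_v)+g_\eta\mathcal Z_\eta,\\
\hat{\mathcal R}_{k+1}&=m+A(\hat{\mathcal R}^x_k-x^\star)+B(\mathcal Z_u-u^\star)+\mathcal Z_v+H\mathcal Z_w+\mathcal Z_L+\mathcal Z_\epsilon .
\end{aligned}
$$

The published margin is $\epsilon=\ell\delta/2$. The listing in [1] has $H^\dagger\mathcal Z_w$ in step 3, which is undefined unless $n_y=n_x$. We use $H\mathcal Z_w$, as the proof in [1] does. From now on, $K=AH^\dagger$.

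**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta$ be a covering radius, and let*
$$\epsilon\ge\big(\ell+\rho(KH)\big)\,\delta .$$
*Then the sets of Algorithm 1 satisfy $\hat{\mathcal R}_k\supseteq\mathcal R_k$ for $k=1,\dots,N$.*

*Proof.* Put $r_j=y_j^+-Ky_j-Bu_j$, so that $z_j=r_j+Ax^\star+Bu^\star$. Insert step 3 into step 5. The vectors $m$, $Ax^\star$ and $Bu^\star$ cancel, which leaves
$$
\begin{aligned}
\hat{\mathcal R}_{k+1}&=\mathcal S_k+Ag_\eta(\mathcal Z_\eta-\mathcal Z_\eta)+\mathcal Z_\epsilon\ \supseteq\ \mathcal S_k+\mathcal Z_\epsilon,\\
\mathcal S_k&:=K(\hat{\mathcal R}_k-\mathcal Z_v+\mathcal Z_v)+B\mathcal Z_u+\operatorname{box}\{r_j\}+H(\mathcal Z_w-\mathcal Z_w)+(\mathcal Z_v-\mathcal Z_v).
\end{aligned} \tag{4}
$$

Consider a transition from $y=Hx+v\in\hat{\mathcal R}_k$ to $y^+=Hf(\xi)+Hw+v^+$. Subtracting (2) gives, for every $j$,
$$
y^+=\underbrace{K(y-v+v_j)+Bu_j+r_j+H(w-w_j)+(v^+-v_j^+)}_{\in\,\mathcal S_k}+\,e_j, \tag{5}
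$$
where
$$e_j=Hf(\xi)-Hf(\xi_j)-KH(x-x_j).$$

Since $\xi\in\mathcal F$, we can choose $j$ with $\|\xi-\xi_j\|_2\le\delta$. By (3), $|e_j|\le(\ell+\rho(KH))\delta\le\epsilon$, so $y^+\in\hat{\mathcal R}_{k+1}$. Induction along each trajectory, starting from $y(t)\in\hat{\mathcal R}_0$, finishes the proof. ∎

**Remark 1.** Step 1 was never used, so Theorem 1 holds for any matrix $[\,m\ A\ B\,]$ and any linearization point. No rank condition on the data is needed. We also never had to show that $\hat{\mathcal R}^x_k$ contains the state, which is the role of [1, Lemma 1].

The proof in [1] introduces $\delta$ as some number with the covering property. For a suitable such number, the published margin is valid.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\delta$ be a covering radius. Then*
$$\delta'=2\delta\Big(1+\max_i\frac{\rho(KH)^{(i)}}{\ell^{(i)}}\Big)$$
*is also a covering radius. With the published margin $\epsilon=\ell\delta'/2$, Algorithm 1 yields $\hat{\mathcal R}_k\supseteq\mathcal R_k$ for $k=1,\dots,N$.*

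*Proof.* The matrix $K$ does not depend on the radius. We have $\delta'\ge\delta$ and $\ell\delta'/2\ge(\ell+\rho(KH))\delta$, so Theorem 1 applies. ∎

**Remark 2.** The two margins differ because of two gaps in the last step of the proof in [1]. First, a bound $|e|\le\ell\delta$ requires a box of half-width $\ell\delta$, not $\ell\delta/2$. Second, the function extended from the samples to $\mathcal F$ is $Hf$ minus the fitted affine map, whereas (3) controls only $Hf$.

Away from the boundary of $\mathcal Z_\eta$, a different choice of $j$ in (5) removes the term $\rho(KH)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\delta$ be a covering radius, and let $\epsilon\ge\ell\delta$. Suppose a trajectory satisfies $y(t)\in\mathcal R_0$ and $\|x(t+k)\|_\infty\le\eta-\delta$ for $k=0,\dots,N-1$. Then $y(t+k)\in\hat{\mathcal R}_k$ for $k=1,\dots,N$.*

*Proof.* Take a transition as in (5), with $\|x\|_\infty\le\eta-\delta$. Fix a nonzero $p\in\mathbb R^{n_y}$ and put
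$$\lambda=|p|^\top\ell,\qquad a=(KH)^\top p,\qquad \mu=\max\{\lambda,\|a\|_2\},\qquad s=\delta a/\mu .$$
Since $\|s\|_2\le\delta$, the point $(x-s,u)$ lies in $\mathcal F$. Choose $\xi_j$ within distance $\delta$ of this point. With $d=\|\xi-\xi_j\|_2$, this means
$$d^2+2s^\top(x_j-x)+\|s\|_2^2\le\delta^2 .$$
Together with (3), we obtain
$$
p^\top e_j\le\lambda d+a^\top(x_j-x)\le\Big(\lambda d-\frac{\mu d^2}{2\delta}\Big)+\frac{\delta}{2\mu}\big(\mu^2-\|a\|_2^2\big).
$$
Each of the last two terms is at most $\delta\lambda^2/(2\mu)$: the first by maximizing over $d$, and the second by the definition of $\mu$. Hence $p^\top e_j\le\lambda\delta\le|p|^\top\epsilon$.

By (4) and (5), $p^\top y^+\le\max\{p^\top z: z\in\hat{\mathcal R}_{k+1}\}$. This holds for every $p$, and $\hat{\mathcal R}_{k+1}$ is compact and convex, so $y^+\in\hat{\mathcal R}_{k+1}$. The claim follows by induction. ∎

### 3.2. Control Phase

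At time $t$, the controller of [1] sets $\mathcal R_0=\{y(t)\}$ and replaces $\mathcal Z_u$ in step 5 by a planned input $u_{t+k|t}$. Given constraint sets $\mathcal U_k\subseteq\mathcal Z_u$ and $\mathcal Y_k$, it minimizes a cost subject to
$$
u_{t+k|t}\in\mathcal U_{t+k},\qquad y_{t+k+1|t}\in\hat{\mathcal R}_{k+1}\subseteq\mathcal Y_{t+k+1},\qquad k=0,\dots,N-1, \tag{6}
$$
and applies $u(t)=u_{t|t}$. The recorded input $u_j$ can no longer be absorbed by $\mathcal Z_u$, so the margin now involves $B$ as well.

**Theorem 2.** *Let Assumptions 1 and 2 hold. At each time $t\ge0$, let $\delta$ be a covering radius of the current data, let*
$$\epsilon\ge\big(\ell+\rho([\,KH\ \ B\,])\big)\,\delta,$$
*and suppose that (6) is feasible. Then $u(t)\in\mathcal U_t$ and $y(t+1)\in\mathcal Y_{t+1}$ for all $t\ge0$ and all admissible noise sequences.*

*Proof.* In (5), replace $Bu_j$ by $Bu$ and $e_j$ by
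$$e_j-B(u-u_j)=Hf(\xi)-Hf(\xi_j)-[\,KH\ \ B\,](\xi-\xi_j).$$
This vector lies in $\mathcal Z_\epsilon$ when $\|\xi-\xi_j\|_2\le\delta$. Taking $u=u_{t|t}$ gives $y(t+1)\in\hat{\mathcal R}_1$, and (6) gives both claims. ∎

## 4. Numerical Examples

All three examples are scalar, with $H=1$, $\eta=1$, $\mathcal Z_v=\{0\}$ and $\mathcal R_0=\{y(t)\}$. In each one, $f$ is smooth and $[-1,1]$ is invariant, so the assumptions of [1] hold. Since $g_\eta=0$, equation (4) becomes
$$
\hat{\mathcal R}_1=Ky(t)+B\mathcal Z_u+\operatorname{box}\{r_j\}+(\mathcal Z_w-\mathcal Z_w)+[-\epsilon,\epsilon]. \tag{7}
$$

**Example 1 (the published margin fails).** Let
$$f(x,u)=1-x^2+u,\qquad \mathcal Z_u=[-1,0],\qquad \mathcal Z_w=\{0\}.$$
The inputs $-1,0,0$ generate the trajectory $-1,-1,0,1$, which ends at $y(t)=1$. The samples $\xi_j$ are $(-1,-1)$, $(-1,0)$ and $(0,0)$. They are affinely independent, so $\Phi$ is invertible and step 1 returns the interpolant $1+x+u$. Thus $K=B=1$ and every $r_j=1$. By (7),
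$$\hat{\mathcal R}_1=[1-\epsilon,\ 2+\epsilon],\qquad\text{whereas}\qquad\mathcal R_1=[-1,0].$$
The inclusion therefore requires $\epsilon\ge2$.

The best Lipschitz constant on $\mathcal F$ is $\sqrt5$. The smallest covering radius is $\sqrt2$, because all of $\mathcal F$ is within $\sqrt2$ of $(0,0)$ and no sample is closer than that to $(1,-1)$. The published margin is then $\sqrt{10}/2<2$, and the reachable output $-1$ is missed.

For the remaining examples, consider margins
$$\epsilon=\big(\alpha\ell+\beta\rho(KH)\big)\delta \tag{8}$$
with fixed constants $\alpha,\beta\ge0$. The published choice is $(\alpha,\beta)=(\tfrac12,0)$. In both examples, $\mathcal Z_u=\{0\}$.

**Example 2 ($\alpha\ge1$ is necessary).** For $\sigma>0$, let
$$f(x,u)=\sqrt{1/4+\sigma^2}-\sqrt{x^2+\sigma^2},\qquad \mathcal Z_w=\{0\}.$$
We may take $L_f=1$. Since $f$ vanishes at $x=\pm\frac12$, we have $|f|\le\frac12$ on $\mathcal F$.

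Record the two one-step trajectories $\pm\frac12\to0$. Then $\delta=\frac12$, $y(t)=0$ and $\Psi=0$, so $K=B=0$ and every $r_j=0$. By (7), $\hat{\mathcal R}_1=[-\alpha/2,\alpha/2]$. The true next output $f(0,0)$ tends to $\frac12$ as $\sigma\to0$, which forces $\alpha\ge1$.

Here $|x(t)|\le\eta-\delta$, so the coefficient in Proposition 1 is optimal too.

**Example 3 ($\beta\ge1$ is necessary).** Let $f\equiv0$ and $\mathcal Z_w=[0,1]$, so that every $L_f>0$ is a Lipschitz constant. The noise values $0,1$ generate the trajectory $-1,0,1$. Then $\delta=1$, $y(t)=1$, $K=1$ and every $r_j=1$. By (7),
$$\hat{\mathcal R}_1=[1-\epsilon,\ 3+\epsilon],\qquad\text{whereas}\qquad\mathcal R_1=[0,1].$$
The inclusion requires $\alpha L_f+\beta\ge1$, and letting $L_f\to0$ forces $\beta\ge1$. In particular, no fixed multiple of $\ell\delta$ is a valid margin in general.

Together with Theorem 1, Examples 2 and 3 show that the margin (8) guarantees the inclusion for all systems and data of Section 2 if and only if $\alpha\ge1$ and $\beta\ge1$.

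## 5. Conclusion

For Lipschitz dynamics with bounded states, inputs and noise, the reachability guarantee of [1] reduces to one identity and one Lipschitz estimate, once the margin is corrected. The published margin $\ell\delta/2$ can fail, while $(\ell+\rho(KH))\delta$ is valid for every covering radius and has optimal coefficients. The same identity gives robust constraint satisfaction with the margin of Theorem 2.

As in [1], the Lipschitz constants and the covering radius must be supplied, and feasibility of the control problem is assumed. Certifying the covering radius from partial measurements and ensuring recursive feasibility are not addressed here.
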